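# Throughput of Freeway Networks with Loops under Free-Flow Ramp Metering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramp metering can keep a freeway in free flow by timing the entry of individual vehicles. Pooladsanj, Savla, and Ioannou proved that, on acyclic networks, their DRRA policy keeps the expected queues bounded if the load at each on-ramp is below its allocated release rate. They conjectured the same for networks with loops. We settle the conjecture in their slotted model, with Bernoulli arrivals, merging at the free flow speed, and an initially empty mainline. It holds when no two loops share a node. On every other graph it fails for suitable segment lengths, ramps, release times, and demand. Metering cycles of variable length restore the guarantee on all networks, without information about demand or routes. When the routes of queued vehicles are known, a second policy attains on every network, up to a null set of arrival rates, the largest throughput of any policy that keeps the mainline in free flow. Each stability result also bounds an exponential moment of the queue sizes.

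## I. Introduction

A ramp meter decides when a waiting vehicle may enter the freeway. With connected vehicles, the decision can be made one vehicle at a time, so that no entry forces anyone to brake. This paper studies how much demand can be served in this way on a network with merges, diverges, and loops.

Most ramp metering policies are derived from macroscopic flow models; see [3] for a survey. Pooladsanj, Savla, and Ioannou developed a vehicle-level throughput analysis, first for a single straight or circular freeway [2] and then for acyclic networks [1]. Their Dynamic Release Rate policy with rate Allocation (DRRA) gives on-ramp $i$ a periodic set of release times of density $a_i/b_i$, chosen so that vehicles never meet at a merge. Their main theorem states that the expected queues are bounded if the load $\rho_i$ is below $a_i/b_i$ at every on-ramp. Two questions are left open in [1]: whether this theorem extends to cyclic networks, as conjectured there, and how to narrow the gap to the necessary condition that no load exceed one. Stability is well understood for a single ring [2], [4], [5], but a ring has no merge between freeways.

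We address both questions in the model of [1], which is specified in Section II.

1. The guarantee for DRRA holds if the loops of the network are pairwise disjoint. Every other graph carries a counterexample with five on-ramps (Theorem 1).
2. With cycles of variable length, the condition $\rho_i<a_i/b_i$ is sufficient on every network, and no route or demand information is needed (Theorem 2).
3. Among policies that keep the mainline in free flow, the largest under-saturation region is $\{\rho^*<1\}$, up to a null set, for a quantity $\rho^*$ that we call the clearing load. One policy attains it without knowing the demand (Theorems 3 and 4). This policy uses the routes of queued vehicles, and its computation can be exponential in the size of the network.

For the two merge networks simulated in [1], the third result raises the proven throughput from $1/2$ and $1/3$ to the optimal value $5/9$.

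Several of the ideas come from queueing theory. Fluid limits are due to Rybko and Stolyar [6] and Dai [7], and the ring argument in Theorem 1 follows [2], [4]. The growing oscillation in our counterexample is of the type found in [6]. Topological criteria for stability are known for buffered networks with adversarial arrivals [8]. Those constructions do not apply here, because arrivals are i.i.d., vehicles never wait on the mainline, and release times must be conflict-free. The variable-length cycles of Theorem 2 were used for rings in [2], [9] and for air taxi scheduling in [12]. Theorems 3 and 4 apply to freeways the evacuation-time principle of Georgiadis, Paschos, Libman, and Tassiulas [10]; see also [11], and [13] for rate regions under fixed propagation delays. We give direct proofs of all four theorems.

Section II sets up the model. Section III states the results, Section IV evaluates them on examples, and Section V concludes. The longer proofs are in the appendices.

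We write $\mathbb N$ and $\mathbb N_0$ for the positive and non-negative integers, and $|x|$ for the sum of the entries of a non-negative vector $x$. A *loop* is a directed cycle of a graph. The word *cycle* is reserved for metering cycles.

## II. Problem Formulation

### A. Network Topology

The mainline is a finite directed graph of single-lane segments, and it may contain loops. As in [1], each segment is a whole number of slots long, where one slot is the minimum safe spacing at the free flow speed. We subdivide the segments into edges of one slot and call all resulting vertices *nodes*.

There are $M$ on-ramps, attached to distinct nodes, and we identify each with its node. Each holds a first-in first-out queue of unlimited capacity. A *route* is a path from an on-ramp to an off-ramp that repeats no node. The set $\mathcal P$ of available routes is part of the network, and $D$ is the largest number of nodes on a route.

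### B. Vehicle-Level Objectives

One time step is the minimum safe headway at the free flow speed. A released vehicle joins the mainline immediately at that speed. Under the vehicle following rules of [1], it keeps this speed as long as its gaps are safe. Thus a vehicle released at time $t\in\mathbb N_0$ on the route $(p_0,\dots,p_k)$ occupies node $p_j$ at time $t+j$ and then exits. The safety constraint is that no two vehicles *meet*, that is, occupy the same node at the same time.

Throughout, the mainline is empty at time $0$, and the initial queues are arbitrary and deterministic.

*Remark 1.* By assumption (VC2) of [1], a congested mainline empties in bounded time if nothing is released. Our stability results therefore hold for any initial condition if the policy begins with such a pause.

### C. Demand Model

In each step, a vehicle arrives at on-ramp $i$ with probability $\lambda_i$ and takes route $p$ with probability $R_{ip}$. All arrivals and route choices are independent. A vehicle arriving in step $t$ can be released from time $t+1$ on. For a route $p$ starting at $i$, put $\mu_p=\lambda_iR_{ip}$, and let $A_p(s,t)$ count the arrivals with route $p$ in steps $s,\dots,t-1$. The *load* of node $v$ is $\rho_v=\sum_{p\ni v}\mu_p$, and $\rho=\max_v\rho_v$.

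### D. Ramp Metering and Performance Metric

A *free-flow policy* releases the vehicles of each queue in order, in such a way that no two vehicles ever meet. It may be randomized, and it may know $\lambda$, $R$, and all future arrivals and routes.

Let $Q_i(t)$ be the queue size at on-ramp $i$ just before the releases at time $t$. The network is *under-saturated* if $\limsup_t\mathbb E|Q(t)|<\infty$, and *saturated* otherwise. The throughput of a policy is the boundary of the set of $\lambda$ for which the network is under-saturated. We call the network *strongly under-saturated* if
$$\sup_t\mathbb E\,e^{\alpha|Q(t)|}<\infty\quad\text{for some }\alpha>0. \tag{1}$$

## III. Main Results

### A. Rate Allocation on Networks with Loops

An *allocation* gives on-ramp $i$ a set of *valid* times, consisting of $a_i\geq1$ residue classes modulo $b_i$. We write $c_i=a_i/b_i$. The allocation is *conflict-free* if two vehicles released at valid times, on routes in $\mathcal P$, can never reach a node simultaneously along different mainline edges.

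**Definition 1 (DRRA [1]).** Fix a conflict-free allocation and $T\in\mathbb N$. Cycles start at times $0,T,2T,\dots$. The *quota* of an on-ramp is its queue size at the start of the current cycle. On-ramp $i$ releases its first vehicle at time $t$ exactly when:

- (M1) $t$ is valid for $i$;
- (M2) it has released fewer vehicles than its quota in this cycle;
- (M3) no mainline vehicle occupies node $i$ at time $t$.

This is a free-flow policy. The definition in [1] has a fourth rule, which spaces out releases when traffic deviates from free flow. That rule never becomes active when the mainline starts empty.

Theorem 1 of [1] states that DRRA keeps an acyclic network under-saturated if
$$\rho_i<c_i\quad\text{for every on-ramp }i. \tag{2}$$
Our first result identifies the graphs to which this extends.

**Theorem 1.**

*(a) Suppose that no two loops of the mainline share a node. For every $T$ and every conflict-free allocation satisfying (2), DRRA keeps the network strongly under-saturated.*

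*(b) Let $G$ be a finite directed graph in which two distinct loops share a node. Then $G$ can be given segment lengths, five on-ramps, two off-ramps, routes, and arrival rates with the following property. For every $T$ there is a conflict-free allocation satisfying (2) under which DRRA, started with empty queues, has $\liminf_t|Q(t)|/t>0$ with positive probability. In particular, the network is saturated.*

*Proof.* See Appendix II. ∎

Part (a) covers the cyclic network on which the conjecture of [1] was based, and part (b) refutes the conjecture in general. In the counterexample, one backlog blocks two on-ramps on different loops while it drains. Their backlogs later pass through a common on-ramp and recreate the first backlog, enlarged by a factor close to $32/25$.

The oscillation disappears if new arrivals must wait until all earlier quotas have been served.

**Definition 2 (Renewal policy with Rate Allocation, RRA).** On-ramps follow (M1)–(M3), but a cycle lasts until all on-ramps have used their quotas, and for at least one step.

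**Theorem 2.** *On every network, and for every conflict-free allocation satisfying (2), RRA keeps the network strongly under-saturated.*

*Proof.* See Appendix III. ∎

**V2I communication requirements:** Under RRA, an on-ramp needs its own queue size and the occupancy of its node. Once per cycle it reports that its quota is used, and it is told when the next cycle starts. Like DRRA, the policy is reactive: it uses neither routes nor demand.

### B. A Policy without Rate Allocation

A *batch* is a finite list of routes at each on-ramp. A *schedule* assigns release times in $\mathbb N_0$, increasing along each list, so that no two vehicles meet. Its *length* is the least $n\in\mathbb N_0$ such that no node is occupied at any time $t\geq n$. Let $\Phi(B)$ be the minimum length of a schedule for the batch $B$.

**Definition 3 (Shortest Clearing policy, SC).** At the start of a cycle, let $B$ be the batch of all queued vehicles. The on-ramps execute a shortest schedule for $B$, and the next cycle starts $\max\{\Phi(B),1\}$ steps later.

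Let $BB'$ be the batch obtained by appending the lists of $B'$ to those of $B$, and let $\#B$ be the number of vehicles in $B$. Vehicles can be deleted from a schedule, and schedules can be run one after another. Hence
$$\Phi(B)\leq\Phi(BB')\leq\Phi(B)+\Phi(B'),\qquad \Phi(B)\leq D\,\#B. \tag{3}$$
Write $\Phi(s,t)$ for the value of $\Phi$ on the arrivals of steps $s,\dots,t-1$. By (3), $\mathbb E\Phi(0,n)$ is subadditive in $n$. Fekete's lemma then defines the *clearing load*
$$\rho^*=\lim_{n\to\infty}\frac{\mathbb E\Phi(0,n)}n=\inf_{n\in\mathbb N}\frac{\mathbb E\Phi(0,n)}n. \tag{4}$$

**Theorem 3.** *On every network, SC keeps the network strongly under-saturated if $\rho^*<1$.*

*Proof.* See Appendix III. ∎

**V2I communication requirements:** Under SC, each vehicle reports its route once to a central planner, which does not need $\lambda$ or $R$. A shortest schedule can be found by breadth-first search. A search state records how many vehicles each on-ramp has released and which on-ramps released in each of the last $D$ steps. There are at most $2^{MD}\prod_i(Q_i+1)$ states, which is polynomial in the queue sizes for a fixed network.

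To bound $\rho^*$ explicitly, number the on-ramps in any order. For a route $p$ starting at on-ramp $j$, let $\kappa_{ip}$ count the integers $d\geq0$ for which a vehicle released on $p$ at time $0$ would meet a vehicle released from $i$ at time $d$ on some route. If $i<j$, the value $d=0$ is not counted. Put $\sigma_i=\sum_p\kappa_{ip}\mu_p$.

**Proposition 1.** *For every numbering and every conflict-free allocation,*
$$\rho\leq\rho^*\leq\min\Big\{\max_i\sigma_i,\ \max_i\rho_i/c_i\Big\}. \tag{5}$$
*Moreover, for fixed $R$, the set $\{\lambda:\rho^*=1\}$ has Lebesgue measure zero.*

*Proof.* See Appendix III. ∎

The single policy SC therefore covers the regions (2) of all conflict-free allocations at once.

### C. A Necessary Condition

**Theorem 4.** *Under every free-flow policy, $\mathbb E|Q(n)|\geq(\rho^*-1)n/D-1$ for all $n\in\mathbb N$. In particular, under-saturation requires $\rho^*\leq1$.*

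*Proof.* Consider the arrivals of steps $0,\dots,n-1$. Those released before time $n$ form an initial part of each list, and their release times give a schedule of length at most $n+D$. At most $|Q(n)|$ vehicles remain. By (3), $\Phi(0,n)\leq n+D+D|Q(n)|$. Now take expectations and use $\mathbb E\Phi(0,n)\geq\rho^*n$ from (4). ∎

*Remark 2.* By Theorems 3 and 4 and Proposition 1, SC maximizes the throughput among free-flow policies on every network, up to a null set. Theorem 4 does not cover policies that let vehicles slow down on the mainline. For those, [1, Theorem 2] gives the necessary condition $\rho\leq1$, provided that every segment has a point crossed by at most one vehicle per step in the long run. Whenever $\rho^*=\rho$, SC meets that bound too.

## IV. Examples

In this section all on-ramps have the same arrival rate $\lambda$, and $\mathcal P$ consists of the routes of positive probability.

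### A. Acyclic Networks with a Merge Junction

In [1, Section IV-B], on-ramps 1 and 2 are equally far from a merge, and on-ramp 3 is downstream of it. A vehicle from on-ramp 1 or 2 passes the merge and on-ramp 3 with probability $0.4$. Otherwise it exits before the merge.

Here $(\sigma_1,\sigma_2,\sigma_3)=(1,1.4,1.8)\lambda$ and $\rho=1.8\lambda$, so $\rho^*=1.8\lambda$ by (5). Thus SC serves every $\lambda<5/9$, which is optimal by Remark 2. The bound proved in [1] is $\lambda<1/2$. The value $5/9$ was observed there in simulations of a route-aware variant of DRRA.

The gain over DRRA can be arbitrarily large. Let $k$ legs, each with one on-ramp at the same distance, join at one merge. Let each vehicle reach the merge with probability $1/k$ and exit earlier otherwise. Conflict-free sets of valid times must be disjoint, so some $c_i\leq1/k$, and DRRA is saturated for $\lambda>1/k$. On the other hand $\max_i\sigma_i=(2-1/k)\lambda$, so SC, which uses the routes, serves every $\lambda\leq1/2$.

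### B. Cyclic Network with a Merge Junction

In [1, Section IV-C], a return segment is added to the three-ramp network. Half of the vehicles from on-ramp 3 follow it, pass on-ramp 1, and exit before the merge. Now $(\sigma_1,\sigma_2,\sigma_3)=(1.5,1.4,1.8)\lambda$, and again $\rho^*=\rho=1.8\lambda$. Hence SC serves every $\lambda<5/9$, whereas (2) gives $\lambda<1/3$ for the allocation of [1].

### C. A Network with $\rho^*>\rho$

Connect each of two on-ramps to each of two merge nodes by paths of equal length, with an off-ramp after each merge. Let both destinations be equally likely, so that $\rho=\lambda$.

Two vehicles meet exactly when they are released together toward the same destination. Write the two lists as binary words, and complement the second. The pairs released together in a schedule then form a common subsequence, and every common subsequence can be realized. So, up to a bounded term, $\Phi$ is the number of vehicles minus the length of a longest common subsequence.

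Therefore $\rho^*=(2-\chi)\lambda$, where $\chi$ is the binary Chvátal–Sankoff constant [14]. Since $0.788\leq\chi\leq0.827$ [15], the maximum free-flow throughput lies between $0.825$ and $0.853$. Free-flow policies thus cannot always reach the bound $\rho\leq1$, and a general closed formula for $\rho^*$ would give one for $\chi$.

## V. Conclusion and Future Work

In the slotted model, the throughput guarantee of DRRA extends exactly to the graphs whose loops are disjoint. Variable-length cycles make the guarantee independent of the topology, and the clearing load determines the best throughput attainable in free flow. It remains open how closely that throughput can be approached with computation polynomial in the size of the network, and whether DRRA can fail with allocations of short period.

## Appendix I. Performance Analysis Tools

Let $X_p(t)$ be the number of queued vehicles with route $p$. Put $N_i=\sum_{p\ni i}X_p$ and $\varepsilon_i=c_i-\rho_i$. Let $Z_i(s,t)$ count the times in $[s,t)$ at which node $i$ is occupied, including by a vehicle just released there. At any time, at most $D$ previously released vehicles have yet to reach node $i$, since they reach it at distinct times within $D$ steps. Therefore
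$$\Big|N_i(t)-N_i(s)-\sum_{p\ni i}A_p(s,t)+Z_i(s,t)\Big|\leq D. \tag{6}$$

An *off-schedule crossing* occurs when an on-ramp node is occupied at a time that is not valid for that on-ramp. Let $Y(s,t)$ be the total number of such crossings in $[s,t)$.

Under DRRA, a node can remain empty at a valid time only if its on-ramp has used its quota. This gives the following property.

**(P)** If $t$ is valid for $i$ and node $i$ remains empty at time $t$, then every vehicle that arrived at $i$ before step $t-T$ has been released, and $Q_i(t)\leq T$.

**Lemma 1.** *Fix the network, $T$, $\lambda$, $R$, the rates $c_i$, and $H>0$. For each $n$, take a sample path of DRRA under a conflict-free allocation with rates $c_i$ and periods at most $b^{(n)}$. Take also a time $s_n$ and a scale $x_n\to\infty$. Suppose that $b^{(n)}=o(x_n)$, $|Q(s_n)|=O(x_n)$, and*
$$\max_p\max_{k\leq Hx_n}|A_p(s_n,s_n+k)-\mu_pk|=o(x_n).$$
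*Then, along a subsequence, the functions $u\mapsto X_p(s_n+\lfloor x_nu\rfloor)/x_n$ converge uniformly on $[0,H]$ to Lipschitz functions. The corresponding limits $q_i$ of $Q_i$ and $\nu_i$ of $N_i$ satisfy, almost everywhere,*
$$\dot q_i\leq\lambda_i,\qquad q_i>0\ \Rightarrow\ \dot\nu_i\leq-\varepsilon_i. \tag{7}$$
*If also $Y(s_n,s_n+\lfloor Hx_n\rfloor)=o(x_n)$, then almost everywhere*
$$\dot\nu_i\geq-\varepsilon_i. \tag{8}$$

*Proof.* Each $X_p$ and each $Q_i$ changes by at most one per step, so the Arzelà–Ascoli theorem gives the subsequence. A queue grows by at most its arrivals, which gives $\dot q_i\leq\lambda_i$.

If $q_i(u)>0$, then for large $n$ we have $Q_i>T$ throughout a fixed scaled neighborhood of $u$. By (P), $Z_i(s,t)\geq c_i(t-s)-b^{(n)}$ there, and (6) yields the second part of (7). Finally, $Z_i(s,t)\leq c_i(t-s)+b^{(n)}+Y(s,t)$ always holds, and (6) then yields (8). ∎

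We call such limits *fluid limits*. Statements about their derivatives are understood almost everywhere. We will use the fact that a non-negative Lipschitz function has derivative zero almost everywhere on its zero set.

**Lemma 2.** *Consider a policy with cycles $[t_k,t_{k+1})$, $t_0=0$, of lengths $L_k\geq1$, that releases in cycle $k$ exactly the vehicles queued at $t_k$. Suppose that $L_0$ is bounded by a constant and that $L_k\leq F(t_{k-1},t_k)$ for $k\geq1$. Suppose also that, for some $C>0$ and $\theta\in(0,1)$, the random variables $F$ satisfy*
$$F(s,s+n)\leq Cn,\qquad \mathbb P\big(F(s,s+n)>\theta n\big)\leq Ce^{-n/C}$$
*for all $s\in\mathbb N_0$ and $n\in\mathbb N$. Then (1) holds.*

*Proof.* Fix $t$, and let $k$ be such that $t\in[t_k,t_{k+1})$. If $L_j\leq\theta L_{j-1}$ for all $1\leq j\leq k$, then $t\leq L_0/(1-\theta)$, and $|Q(t)|$ is bounded by a constant.

Otherwise, let $j\leq k$ be the largest index with $L_j>\theta L_{j-1}$. Put $s=t_{j-1}$ and $n=L_{j-1}$. Then $F(s,s+n)>\theta n$, and
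$$t-s\leq n+\frac{L_j}{1-\theta}\leq C'n,\qquad C'=1+\frac C{1-\theta}.$$
Every vehicle queued at $t$ arrived in step $t_{k-1}\geq s$ or later, so $|Q(t)|\leq MC'n$. For all large $z$, a union bound over $n$ and $s$ gives
$$\mathbb P(|Q(t)|>z)\leq\sum_{n>z/(MC')}C'n\,Ce^{-n/C}.$$
This decays exponentially in $z$, uniformly in $t$. ∎

## Appendix II. Proof of Theorem 1

### Part (a)

Let $\varepsilon=\min_i\varepsilon_i>0$. We first find a constant $K\geq1$ such that every fluid limit with $|q(0)|\leq z$ vanishes from time $Kz$ on.

Every edge of a strongly connected component lies on a loop. Since loops are disjoint, each component is a single node or a single loop. Order the components topologically. Consider a component $\Gamma$ that contains an on-ramp, and suppose that the fluid queues of all earlier components vanish from time $u_0$ on. For an on-ramp $i\in\Gamma$, let $i^-$ be the preceding on-ramp on the loop, or $i$ itself if there is no other.

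A route through $i$ starts in $\Gamma$ or in an earlier component. If it starts at another on-ramp of $\Gamma$, it stays in $\Gamma$ until it reaches $i$, so it contains $i^-$. Hence, after $u_0$,
$$\nu_i\leq q_i+\nu_{i^-}.$$
Let $W=\max_{i\in\Gamma}\nu_i$, and consider a time after $u_0$ at which $W>0$. Some queue in $\Gamma$ is then positive. If $i$ attains the maximum and $q_i=0$, then $i^-$ attains it too. Moving backward around the loop, we find a maximizer $i$ with $q_i>0$. Wherever $W$ and this $\nu_i$ are differentiable, their derivatives agree, so (7) gives $\dot W\leq-\varepsilon$.

Since $W(u_0)\leq z+Mu_0$, the queues of $\Gamma$ vanish from time $u_0+(z+Mu_0)/\varepsilon$ on. Induction over the components, starting with $u_0=0$, gives $K$.

Put $\beta=1/(2K)$. There are $\eta>0$ and $y_0\geq2$ such that, for all integers $s\geq0$ and $y\geq y_0$, the two conditions
$$|Q(s)|\leq\beta y,\qquad \max_p\max_{k\leq y}|A_p(s,s+k)-\mu_pk|\leq\eta y \tag{9}$$
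imply $|Q(s+\lfloor y/2\rfloor)|\leq\beta y/2$. Otherwise, Lemma 1 would give a fluid limit with $|q(0)|\leq\beta$ and $|q(1/2)|\geq\beta/2$, although $K\beta=1/2$.

Fix $t\geq|Q(0)|/\beta$. Let $s$ be the last time in $[0,t]$ with $|Q(s)|\leq\beta(t-s)$, and put $y=t-s$. Then $|Q(t)|\leq(\beta+M)y$. If $y\geq y_0$, the second condition in (9) must fail, since otherwise $s+\lfloor y/2\rfloor$ would be a later such time. Hoeffding's inequality therefore gives
$$\mathbb P(y=k)\leq2\,\#\mathcal P\,k\,e^{-2\eta^2k},\qquad k\geq y_0.$$
So $|Q(t)|$ has an exponential tail, uniformly in these $t$. For $t<|Q(0)|/\beta$ it is bounded by a constant. This proves (1). ∎

### Part (b)

**The network.** Take two loops with a common node. Follow the second from that node until it leaves the first, at a node $f$, and then until it first returns, at a node $g$. Call the path from $f$ to $g$ so obtained $\mathsf B$. Split the first loop into an arc $\mathsf A$ from $f$ to $g$ and an arc $\mathsf C$ from $g$ to $f$. If $f=g$, then $\mathsf A$ is the whole loop and $\mathsf C$ has length zero.

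Choose segment lengths so that the loops $\mathsf A\cup\mathsf C$ and $\mathsf B\cup\mathsf C$ have lengths
$$\ell_A\equiv2,\qquad \ell_B\equiv1\pmod3,$$
with enough room to place on-ramps $1,\dots,5$ and off-ramps $o_A,o_B$ at interior nodes in this order:
$$\mathsf A:\ f\to1\to2\to o_A\to3\to4\to g,\qquad\quad \mathsf B:\ f\to5\to o_B\to g.$$

Each on-ramp $i$ has one route, and we write $A_i$ for its arrival count. Vehicles from 1 go directly to $o_A$. Vehicles from 2 and 3 go through $\mathsf C$ to $o_B$. Vehicles from 4 and 5 go through $\mathsf C$ to $o_A$. No route repeats a node, and
$$\begin{gathered}N_1=Q_1+Q_4+Q_5,\qquad N_2=N_1+Q_2,\\ N_3=Q_2+Q_3,\qquad N_4=N_3+Q_4,\qquad N_5=N_3+Q_5.\end{gathered} \tag{10}$$

**The allocation.** At an interior node of $\mathsf A$ or $\mathsf B$ that lies $d$ slots before $g$, give time $t$ the *label* $t+d$. A vehicle keeps its label along a branch. After it passes $g$, its label increases by $\ell_A$ if it enters $\mathsf A$, and by $\ell_B$ if it enters $\mathsf B$.

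Let $m\geq\max\{T,\ell_A+\ell_B\}$ be an integer, to be chosen later. Put $b=3000m$ and
$$\langle x,y\rangle=\{3k: k\in\mathbb Z,\ xm\leq k<ym\}+b\mathbb Z.$$
A time is valid for on-ramp $i$ if its label lies in $E_i$, where
$$\begin{gathered}E_1=E_2=\langle600,1100\rangle\cup\big(\langle600,700\rangle+\ell_A\big),\\ E_3=E_4=\langle0,700\rangle,\qquad E_5=\langle0,700\rangle+\ell_B.\end{gathered}$$

The only node that routes enter along different mainline edges is $g$. Vehicles reach it from $\mathsf A$ at times congruent to $0$ or $2$ modulo $3$, and from $\mathsf B$ at times congruent to $1$. The allocation is therefore conflict-free.

Choose the arrival rates in the table below. The other rows follow from (10) and the sets $E_i$. No entry depends on $m$, and the last row shows that (2) holds.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $3000\lambda_i$ | 569 | 12 | 678 | 8 | 8 |
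| $3000\rho_i$ | 585 | 597 | 690 | 698 | 698 |
| $3000c_i$ | 600 | 600 | 700 | 700 | 700 |
| $3000\varepsilon_i$ | 15 | 3 | 10 | 2 | 2 |

**Two claims.** We use two facts, whose proofs are postponed to the end of this appendix.

The first is that off-schedule crossings are rare. For every $\eta'>0$ and all sufficiently large $m$, there are a constant $K$ and an event of probability at least $1/2$, determined by the arrivals, on which
$$|A_i(0,t)-\lambda_it|\leq\eta't+K,\qquad Y(0,t)\leq\eta't+K\qquad\text{for all }i,t. \tag{11}$$
Neither $K$ nor the event depends on the initial queues. The claim remains true if vehicles released earlier by the policy are on the mainline at time $0$.

The second is that backlogs are amplified. Take $H=750$ in Lemma 1 and measure fluid time in units of $3000$, so that the horizon is $1/4$ and the rates are the integers in the table. There is $\delta>0$ such that every fluid limit satisfying (7) and (8), with $q_2(0)=1$ and $q_i(0)\leq\delta$ for $i\neq2$, has a time $u^*<1/4$ with
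$$q(u^*)=(0,y,0,0,0),\qquad y>5/4,\qquad\min_{u\leq1/4}|q(u)|\geq1/4. \tag{12}$$

**Growth of the queues.** There is $\eta>0$, independent of $m$, with the following property. Suppose that at some time $s$:

- $x:=Q_2(s)\geq b/\eta$, and $Q_i(s)\leq\delta x$ for $i\neq2$;
- $|A_i(s,s+k)-\lambda_ik|\leq\eta x$ for all $i$ and all $k\leq750x$;
- $Y(s,s+750x)\leq\eta x$.

Then there is $s'\in(s,s+750x]$ such that
$$Q_2(s')\geq\tfrac65x,\qquad Q_i(s')\leq\delta x\ \ (i\neq2),\qquad |Q|\geq x/5\ \text{ on }[s,s']. \tag{13}$$
Indeed, suppose that this failed for $\eta=1/n$ for every $n$, with $m$ allowed to depend on $n$. Lemma 1 applies to these sample paths and gives a fluid limit satisfying (7) and (8). By (12) and uniform convergence, (13) then holds for large $n$ along the subsequence, a contradiction.

Fix $m$ and $K$ so that (11) holds with $\eta'=\eta/10^4$. Start from the empty network, and let $t_0$ be a large multiple of $bT$. With positive probability, on-ramp 2 receives a vehicle in each of the first $t_0$ steps and the other on-ramps receive none. Since $c_2=1/5$, we then have $Q_2(t_0)\geq4t_0/5$, and the other queues are empty. Choose $t_0$ so that
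$$x_0:=Q_2(t_0)\geq\max\{b,20K\}/\eta.$$
Move the time origin to $t_0$. Later arrivals are independent of earlier ones, so (11) holds with conditional probability at least $1/2$. We work on that event.

Starting from $s_0=0$, we apply (13) repeatedly to obtain times $s_k$ and sizes $x_k=Q_2(s_k)$ with $x_{k+1}\geq6x_k/5$. To justify the step from $k$ to $k+1$, note that
$$s_k+750x_k\leq750\sum_{j\leq k}x_j\leq4500x_k.$$
By (11), the arrival deviations and the number of off-schedule crossings in $[s_k,s_k+750x_k)$ are at most $2(4500\eta'x_k+K)\leq\eta x_k$. So the hypotheses of (13) hold at every $s_k$.

The times $s_k$ tend to infinity, and $|Q(t)|\geq x_k/5\geq t/22500$ for $t\in[s_k,s_{k+1}]$. Thus the queues grow linearly with positive probability, and $\mathbb E|Q(t)|\to\infty$. It remains to prove the two claims.

### Proof of (11)

Call the labels in $E_1\setminus\langle1000,1100\rangle$ *early* for node 1, and those in $\langle0,600\rangle$ early for node 3. A *vacancy* is an early label at which the corresponding node remains empty.

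Vehicles from on-ramps 1 and 3 never cross off schedule, by the definition of the sets $E_i$. Neither do the following vehicles:

- those released from 2 with a label in $\langle1000,1100\rangle=\langle0,100\rangle\subset E_3$;
- those released from 4 with a label in $\langle600,700\rangle$, because $\langle600,700\rangle+\ell_A\subset E_1$;
- those released from 5 with a label in $\langle600,700\rangle+\ell_B$, because $\ell_A+\ell_B\leq m$ is divisible by 3, so that $\langle600,700\rangle+\ell_A+\ell_B\subset\langle600,1100\rangle$.

Every vehicle at node 1 continues to node 2, and every vehicle at node 3 continues to nodes 4 and 5. By (M3), any other release from 2 therefore requires a vacancy at node 1, and any other release from 4 or 5 requires a vacancy at node 3. A vacancy at node 1 admits one vehicle, which crosses three further on-ramps. A vacancy at node 3 admits two vehicles, which cross two each. So, up to a constant accounting for the start, $Y(0,t)$ is at most four times the number of vacancies before $t$.

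For node 3, divide time into windows with labels $[-900m,2100m)$ and their translates by multiples of $b$. Consider a window starting at or after time $0$, and an early label $3k$ in it, where $0\leq k<600m$. Exactly $k$ valid labels of the window precede it. By (P), a vacancy at this label requires that at most $k$ vehicles arrive in the first $3(k+300m)-T$ steps of the window. The expected number of these arrivals is at least
$$0.678(k+300m)-T\geq k+10m-T.$$

For node 1, use the windows $[300m,3300m)$ and their translates. An early label $L$ has $600m\leq k<1000m$, where $k=\lfloor L/3\rfloor$. At most $k-500m$ valid labels of the window precede it. By (P), a vacancy requires that at most this many vehicles arrive in the first $L-300m-T$ steps of the window. Their expected number is at least
$$0.569(k-100m)-T\geq(k-500m)+12m-T.$$

Since $T\leq m$, in both cases a vacancy requires a sum of at most $3000m$ independent Bernoulli variables to fall at least $9m$ below its mean. By Hoeffding's inequality, such a deficit has probability at most $\exp(-162m/3000)\leq e^{-m/20}$.

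The deficits depend only on the arrivals. For each of the two nodes, their numbers in successive windows are bounded and i.i.d. There are $1100m<b$ early labels per period in total. By the strong law of large numbers, $Y(0,t)$ is therefore bounded by a process that depends only on the arrivals and whose growth rate is almost surely at most $4e^{-m/20}$. The initial incomplete windows contribute only a constant.

Take $m$ with $4e^{-m/20}<\eta'$. Since also $A_i(0,t)/t\to\lambda_i$ almost surely, (11) holds with probability at least $1/2$ for a sufficiently large $K$. ∎

### Proof of (12)

In the rescaled time, (7) and (8) say that $\dot q\leq(569,12,678,8,8)$ and $\dot\nu\geq-(15,3,10,2,2)$ componentwise, with equality for $\dot\nu_i$ wherever $q_i>0$. The relations (10) hold for $\nu$ and $q$, and each $q_i$ is $3000$-Lipschitz. In particular, $|q(u)|\geq\nu_2(u)\geq1-3u\geq1/4$ on $[0,1/4]$.

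Since $q_j=\nu_j-\nu_3$ for $j=4,5$, and $q_2=\nu_2-\nu_1$, the upper and lower bounds on the derivatives combine to give
$$q_3>0\ \Rightarrow\ \dot q_4=\dot q_5=8,\qquad\quad q_1>0\ \Rightarrow\ \dot q_2=12. \tag{14}$$
Below, $\delta$ is small and the constants in $O(\delta)$ are absolute.

*Step 1: queue 3 becomes positive.* On $[0,3\delta]$ we have $q_2>0$. The function $q_3-q_1-q_5=\nu_4-\nu_2$ is at least $-2\delta$ at time $0$, and its derivative on this interval is at least $-2+3=1$. Hence $q_3>q_1$ at $u_1=3\delta$. Also $q(u_1)=(0,1,0,0,0)+O(\delta)$.

*Step 2: the backlog moves to queues 4 and 5.* Let $u_2$ be the first zero of $q_3$ after $u_1$. It occurs by time $1/10+O(\delta)$, because $\dot\nu_3=-10$ until then.

Put $h=q_1+q_2$. On $(u_1,u_2)$, (14) gives $\dot h=\dot\nu_2-16=-19$ where $q_2>0$, and $\dot h=\dot\nu_1-16=-31$ where $q_2=0<q_1$. Thus $h$ is non-increasing there. If $h(u_2)$ were positive, then $q_3-q_1=\nu_3-h$ would increase on the whole interval, contradicting $q_3(u_2)=0$. Hence $h(u_2)=\nu_3(u_2)=0$, and
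$$u_2=\tfrac1{10}+O(\delta),\qquad q(u_2)=(0,0,0,y_4,y_5),\qquad y_4,y_5=\tfrac45+O(\delta).$$

*Step 3: the backlog returns to queue 2.* Just after $u_2$, both $q_4$ and $q_5$ are positive. The function $q_1-q_2-2q_3=\nu_2-\nu_4-\nu_5$ starts at zero and has derivative at least $-3+2+2=1$ there. So $q_1>0$ on a maximal non-empty interval $(u_2,u^*)$.

On this interval $\dot\nu_1=-15$ and, by (14), $\dot q_2=12$. Where $q_3>0$ we would have $\dot q_3=-22$, so $q_3$ stays zero. For $j=4,5$, it follows that $\dot q_j=-14$ wherever $q_j>0$. Therefore $q_j(u_2+s)=\max\{y_j-14s,0\}$, and
$$q_1(u_2+s)=\min\{y_4,14s\}+\min\{y_5,14s\}-15s.$$
The right side is concave in $s$ and positive for small $s>0$. For small $\delta$ we have $14(y_4+y_5)/15>\max\{y_4,y_5\}$, so its first positive zero is $s^*=(y_4+y_5)/15$, and $q_4$ and $q_5$ have vanished by then. Consequently
$$u^*=u_2+s^*=\tfrac{31}{150}+O(\delta)<\tfrac14,\qquad q(u^*)=(0,12s^*,0,0,0),$$
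where $12s^*=\tfrac{32}{25}+O(\delta)>\tfrac54$. ∎

## Appendix III. Proofs of Theorems 2 and 3 and Proposition 1

Under both RRA and SC, the vehicles queued at $t_k$, $k\geq1$, are exactly the arrivals of steps $t_{k-1},\dots,t_k-1$.

### Proof of Theorem 2

Suppose that on-ramp $i$ has not used its quota after $\ell$ steps of cycle $k$. Then node $i$ was occupied at every valid time among these steps, and there are at least $c_i\ell-a_i$ such times. The occupants are among the $N_i(t_k)$ vehicles of this cycle that use node $i$, or the at most $D$ vehicles of earlier cycles that had yet to reach it. Hence
$$L_k\leq1+\max_i\frac{N_i(t_k)+D+a_i}{c_i}. \tag{15}$$
This bounds $L_0$. Define $F(s,t)$ as the right side of (15) with $N_i(t_k)$ replaced by $\sum_{p\ni i}A_p(s,t)$. For $t=s+n$, this count is a sum of $n$ i.i.d. variables in $[0,M]$ with mean $\rho_i$.

By (2), we can choose $\theta$ with $\max_i\rho_i/c_i<\theta<1$. Hoeffding's inequality gives the hypotheses of Lemma 2 for a sufficiently large $C$. ∎

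### Proof of Theorem 3

By (4), there are $n_0$ and $\theta$ with $\mathbb E\Phi(0,n_0)/n_0<\theta<1$. Let $F(s,t)=\max\{\Phi(s,t),1\}$, so that $L_k=F(t_{k-1},t_k)$ for $k\geq1$. By (3), $L_0$ is bounded and $F(s,s+n)\leq DMn$. Also by (3),
$$\Phi(s,s+n)\leq\sum_{j=1}^{\lceil n/n_0\rceil}\Phi\big(s+(j-1)n_0,\ s+jn_0\big).$$
The summands are i.i.d., lie in $[0,DMn_0]$, and have mean below $\theta n_0$. Hoeffding's inequality gives the remaining hypothesis of Lemma 2. ∎

### Proof of Proposition 1

Consider the batch of arrivals in steps $0,\dots,n-1$. Its vehicles occupy any given node $v$ at distinct times, so $\Phi(0,n)\geq\sum_{p\ni v}A_p(0,n)$. This gives $\rho^*\geq\rho$.

Releasing the batch by (M1)–(M3) and arguing as for (15) gives
$$\Phi(0,n)\leq\max_i\frac1{c_i}\sum_{p\ni i}A_p(0,n)+O(1).$$

Alternatively, at each time go through the on-ramps in increasing order, and release the first vehicle of each unless it would meet a vehicle already released. Until its list is empty, on-ramp $i$ either releases or is blocked at every step. Charge the step to the released vehicle or to a blocking vehicle. A vehicle with route $p$ is charged at most $\kappa_{ip}$ times by on-ramp $i$. Hence
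$$\Phi(0,n)\leq\max_i\sum_p\kappa_{ip}A_p(0,n)+D.$$
Divide the last two displays by $n$. The law of large numbers and bounded convergence give the upper bound in (5).

For the last assertion, fix $R$ and $\xi\in(0,1]$. Compare the batch of $n$ steps at rates $\xi\lambda$ with the batch of $\lfloor\xi n\rfloor$ steps at rates $\lambda$. Couple them so that, at each on-ramp, both lists are initial parts of one i.i.d. sequence of routes. The list lengths have expected absolute difference $O(\sqrt n)$. By (3), the expected values of $\Phi$ also differ by $O(\sqrt n)$, and so
$$\rho^*(\xi\lambda)=\xi\rho^*(\lambda).$$
By (4), $\rho^*$ is an infimum of countably many polynomials in $\lambda$, so the set $\{\rho^*=1\}$ is measurable. It meets each ray from the origin in at most one point, and therefore has measure zero. ∎
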